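# SHARP THRESHOLDS FOR SPECTRAL CALIBRATION FROM LABEL STATISTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks often choose between smoothing and sharpening their node states, and summaries of the labels are commonly used to explain that choice. A recent construction on cycles shows that, for an interval of noise levels, two labelings with equal spectral energies can favor opposite infinitesimal calibrations. We determine how large this failure can be and which richer statistics remove it. On $d$-regular graphs, for every $d\ge2$ and every noise level $\sigma$, invariant label statistics of order $r$ determine the beneficial local direction exactly when $r\ge2\lfloor d/2\rfloor+2$. At finite calibration strength, the reversal can be almost complete: smoothing gives error at most $\epsilon$ on one labeling and at least $1-\epsilon$ on the other, while sharpening exchanges their roles. For fixed $\sigma$ and small $\epsilon$, the least degree permitting this with equal spectra is $\Theta(\sigma^2\log(1/\epsilon)/(\tau_0\epsilon)^2)$ at strength $\tau_0$. Such reversals survive matching all statistics of order $o(\sqrt d)$, whereas order $\omega(\sqrt d)$ determines the risk up to a vanishing error. Consequently, in the worst case, no spectral filter selected from statistics of fixed order improves on ignoring the graph.

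## 1 INTRODUCTION

Graph convolution classifies nodes from features averaged over their neighborhoods (Kipf & Welling, 2017). Further averaging helps some tasks and harms others, so adaptive models allow both low-pass and high-pass responses (Bo et al., 2021; Chien et al., 2021). The preferred response is usually explained through a summary of the labels, such as homophily or the distribution of label energy over graph frequencies (Chen et al., 2022).

Anonymous (2026, Proposition 3) identified a limit of this explanation for signed spectral calibration (SSC), which applies $I-\tau L$ after aggregation. On cycles whose length is a multiple of 18, that work gives two balanced labelings with equal spectral energies and equal initial margin distributions. For a bounded interval of noise levels, their risks have derivatives of opposite sign at $\tau=0$. At unit noise, the derivatives are about $-0.006$ and $0.005$. This is the strongest earlier result of its kind that we know.

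The example leaves two possibilities open. A slightly richer statistic might recover the direction, or the cost of choosing wrongly might always be small. We examine both, allowing every polynomial statistic of the labels that respects the symmetries of the graph. Our contributions are:

- We find the exact order of statistics needed to determine the local direction, for every degree and noise level (Theorem 1).
- We show that equal spectra permit a risk gap arbitrarily close to one, and find the required degree up to an absolute constant. The same pair has opposite derivatives at all noise levels simultaneously (Theorem 2).
- We show that the order needed to estimate the risk has a threshold at $\sqrt d$ (Theorem 3), and derive exact minimax errors for selection from statistics of fixed order (Corollary 1).

## 2 BACKGROUND

**Calibration model.** We use the model of Anonymous (2026). Let $G$ be a connected simple $d$-regular graph with $N$ nodes and adjacency matrix $A$. Set

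$$
D=d+1,\qquad P=(A+I)/D,\qquad L=I-P,\qquad H_\tau=(I-\tau L)P,\quad \tau\in[-1,1].
$$

Positive $\tau$ smooths and negative $\tau$ sharpens. Labels $y\in\{\pm1\}^N$ generate features $x\sim\mathrm{Normal}(y,\sigma^2I)$, and the prediction is $\operatorname{sign}(H_\tau x)$. Write $a_i=y_i(Py)_i$ and $b_i=y_i(P^2y)_i$. The standardized margins and the expected error are

$$
\gamma_i(\tau)=\frac{(1-\tau)a_i+\tau b_i}{\sigma\|H_\tau e_i\|_2},\qquad R_y(\tau)=\frac1N\sum_i\Phi(-\gamma_i(\tau)).\tag{1}
$$

Here $\Phi$ is the standard Gaussian distribution function, with density $\varphi$. The spectral energy at frequency $\mu$ is $p_y(\mu)=\|\Pi_\mu y\|_2^2$, where $\Pi_\mu$ is the corresponding eigenprojection of $L$.

Two labelings $y^{\rm A},y^{\rm B}$ of one graph are *matched* if both are balanced, their spectral energies agree at every frequency, and their empirical distributions of $\gamma_i(0)$ agree. Their risks $R_{\rm A},R_{\rm B}$ then agree at zero. These are the conditions met by the earlier cycle example.

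**Label statistics.** A *statistic of order $r$* is a function on $\{\pm1\}^N$ that is given by a polynomial of degree at most $r$ and is invariant under the automorphisms of $G$. Its coefficients may depend arbitrarily on $G$ and $\sigma$. Spectral energies and edge homophily have order two. Statistics of order $r$ include all counts of labeled subgraphs on at most $r$ nodes and all higher-order spectra $\sum_i\prod_{l=1}^r(\Pi_{\mu_l}y)_i$. We write $y^{\rm A}\equiv_r y^{\rm B}$ when all statistics of order $r$ agree.

**Spectral diagnostics.** Chen et al. (2022) bound prediction error using the response of a filter to the label spectrum. Ayday et al. (2025) obtain exact spectral formulas for squared error in a regression model. Ma et al. (2022) and Platonov et al. (2023) show that homophily alone is an incomplete guide to accuracy. Jahn et al. (2026) quantify how downstream filters are limited by the frequencies that aggregation removes. Our reversal construction uses this last effect by placing most of the label vector in $\ker P$.

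**Moment matching.** Reconstruction from low-order invariants has a long history (Alon et al., 1989; Grünbaum & Moore, 1995), with recent results for finite abelian groups (Casper & Orozco, 2025; Agulnick & Busick-Warner, 2026). Those works concern recovery of the entire signal, whereas our target is its classification risk. Our approach follows the link between polynomial approximation and distributions with equal low-order marginals (Bogdanov et al., 2016). We also use symmetrization (Minsky & Papert, 1969), graph covers (Gross & Tucker, 1987), and an interpolation estimate in the style of Riesz (1914).

## 3 LABEL STATISTICS AND CALIBRATION RISK

We first consider the direction at $\tau=0$ and then the risk at finite strength. In the statements, $c$ and $C$ are positive absolute constants.

### 3.1 LOCAL DIRECTION

**Theorem 1 (Exact order of the local direction).** *Let $d\ge2$, $\sigma>0$, and $r_d=2\lfloor d/2\rfloor+2$.*

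*(a) On every $d$-regular graph, $R_y'(0)$ is a statistic of order $r_d$.*

*(b) There are arbitrarily large connected $d$-regular graphs with matched labelings such that*

$$
y^{\rm A}\equiv_{r_d-1}y^{\rm B},\qquad R_{\rm A}'(0)<0<R_{\rm B}'(0).
$$

Part (b) extends the earlier proposition to every degree and noise level, and matches statistics up to the largest possible order. Even on cycles, order three is insufficient and order four suffices. No fixed order suffices for all degrees. Appendix A.2 gives the proof.

### 3.2 COMPLETE REVERSAL

Opposite derivatives do not measure the cost of choosing the wrong sign. We call a pair of labelings an *$(\epsilon,\tau_0)$-reversal* if, for every $\tau\in[\tau_0,1]$,

$$
R_{\rm A}(\tau)\le\epsilon,\qquad R_{\rm B}(\tau)\ge1-\epsilon,\qquad R_{\rm A}(-\tau)\ge1-\epsilon,\qquad R_{\rm B}(-\tau)\le\epsilon.\tag{2}
$$

Throughout, $0<\epsilon\le1/40$, $0<\tau_0\le1$, and

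$$
\Lambda=\frac{\sigma^2\log(1/\epsilon)}{\tau_0^2\epsilon^2}.
$$

**Theorem 2 (Optimal degree for reversal).** *Let $\sigma>0$.*

*(a) For some $D\le C(\epsilon^{-1}+\Lambda)$, there are arbitrarily large connected $(D-1)$-regular graphs carrying a matched $(\epsilon,\tau_0)$-reversal. The labelings differ on at least $(1-\epsilon)N$ nodes, yet $Py^{\rm A}=Py^{\rm B}$. The same pair satisfies $R_{\rm A}'(0)<0<R_{\rm B}'(0)$ at every positive noise level.*

*(b) Every $(\epsilon,\tau_0)$-reversal with equal spectral energies has $D\ge c\Lambda$.*

The least possible $D$ is therefore $\Theta(\Lambda)$ whenever $\sigma^2\ge\epsilon$. The construction uses a small set of nodes to send a weak two-hop signal to all other nodes. Flipping almost all labels leaves that signal unchanged. Appendices A.3 and A.4 prove the two bounds.

### 3.3 ORDER THRESHOLD

Theorem 1 concerns an exact sign, however small the derivative. Estimating the risk to a fixed accuracy requires a lower order.

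**Theorem 3 (Order needed to estimate the risk).** *Let $r\ge2$ and $\sigma>0$.*

*(a) For some $D\le C\epsilon^{-2}(r+r^2\Lambda)$, there are arbitrarily large connected $(D-1)$-regular graphs carrying a matched $(\epsilon,\tau_0)$-reversal with $y^{\rm A}\equiv_r y^{\rm B}$. The labelings differ on at least $(1-\epsilon)N$ nodes, and $Py^{\rm A}=Py^{\rm B}$.*

*(b) Every $(\epsilon,\tau_0)$-reversal with $y^{\rm A}\equiv_r y^{\rm B}$ has $D\ge cr^2\Lambda$.*

*(c) On every $d$-regular graph and for every $\tau\in[-1,1)$, there is an explicit statistic $F_\tau$ of order $r$ such that, for all $y$,*

$$
|R_y(\tau)-F_\tau(y)|\le2^{-r}+\Omega^{-2}e^{-\Omega^2/2},\qquad \Omega=\frac{r\sigma\min\{1,1-\tau\}}{6e\sqrt D}.\tag{3}
$$

Fix $\sigma$ and consider regular graphs of degree at most $d$, with $d\to\infty$. If $r/\sqrt d\to0$, part (a) gives reversals with $\epsilon\to0$ and $\tau_0\to0$. If $r/\sqrt d\to\infty$, part (c) forces the risks of any pair with $y^{\rm A}\equiv_r y^{\rm B}$ to agree up to $o(1)$, uniformly on compact subsets of $[-1,1)$.

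Thus, at each fixed nonzero $\tau\in(-1,1)$, the largest possible risk gap passes from one to zero at order $\sqrt d$. Appendices A.3–A.5 contain the proof.

## 4 CONSEQUENCES FOR FILTER SELECTION

The obstruction extends beyond SSC. Let the *order-$r$ summary* of a task consist of $G$, $\sigma$, all statistics of order $r$, and the initial margin distribution. Let $\mathcal T_\eta$ be the class of balanced tasks on connected regular graphs for which some SSC coefficient has risk at most $\eta$.

**Corollary 1 (Exact minimax errors).** *Fix $r\ge2$, $\sigma>0$, and $\eta>0$, and allow randomized rules.*

*(a) Among arbitrary classifiers that observe the order-$r$ summary and the aggregated features $Px$, the minimax error over $\mathcal T_\eta$ is $1/2$.*

*(b) Among rules that select a real function $h$ from the order-$r$ summary and predict $\operatorname{sign}(h(P)x)$, the minimax error over $\mathcal T_\eta$ is $\Phi(-1/\sigma)$.*

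These values are attained by random guessing and by $\operatorname{sign}(x)$, respectively. In contrast, the label of one uniformly sampled node distinguishes the two tasks of Theorem 3(a) with probability at least $1-\epsilon$. Appendix A.6 proves the corollary.

## 5 CONCLUSION

The local calibration direction requires label statistics of order exactly $2\lfloor d/2\rfloor+2$, while approximate risk has a threshold at order $\sqrt d$. Well below that threshold, tasks with identical statistics can have almost perfect and almost entirely wrong predictions under the same filter.

These are worst-case results for binary labels and Gaussian features. The constructed graphs are large, and we make no claim about how often reversals occur in benchmark data. The dependence on $\epsilon$ is sharp for spectral energies. For general order $r$, a factor $\epsilon^{-2}$ remains between the leading terms in Theorem 3(a) and (b).

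## A THEORETICAL ANALYSIS

Appendix A.1 collects margin identities and converts distributions of labelings into single labelings of a connected graph. Appendix A.2 treats the local direction. Appendix A.3 constructs the reversals, and Appendix A.4 bounds their degree from below. Appendices A.5 and A.6 prove the approximation and minimax results.

### A.1 MARGINS AND GRAPH COVERS

Write $\mathcal N(i)$ and $\mathcal N[i]$ for the open and closed neighborhoods of $i$, and $\chi_S(y)=\prod_{i\in S}y_i$. Let $\kappa_i=D(P^3)_{ii}$. This is the fraction of ordered pairs in $\mathcal N[i]^2$ that are equal or adjacent.

Since $(P^2)_{ii}=1/D$, the logarithmic derivative of $\|H_\tau e_i\|_2$ at zero is $\kappa_i-1$. Differentiating (1) gives the margin criterion of Anonymous (2026) in the form

$$
R_y'(0)=-\frac{\sqrt D}{\sigma N}\sum_i f_i(y),\qquad f_i(y)=\varphi\!\left(\frac{\sqrt D\,a_i}{\sigma}\right)(b_i-\kappa_i a_i).\tag{4}
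$$

We also have

$$
\frac{\min\{1,1-\tau\}}{\sqrt D}\le\|H_\tau e_i\|_2\le\frac3{\sqrt D}.\tag{5}
$$

The upper bound, and the lower bound for $\tau\le0$, follow from $0\preceq L\preceq2I$. For $\tau\ge0$, use the entrywise inequalities $H_\tau\ge(1-\tau)P\ge0$.

**The cover.** Let $G_0$ be a connected regular graph. Choose disjoint nonempty edge sets $E_1,E_2$ whose joint removal leaves it connected, and orient their edges. Let $g_1,g_2$ generate the symmetric group $\mathfrak S_m$, where $m\ge3$.

Define $G$ on $V(G_0)\times\mathfrak S_m$ as follows. For $(i,j)\in E_l$, join $(i,\pi)$ to $(j,\pi g_l)$. For every other edge $ij$, join $(i,\pi)$ to $(j,\pi)$. Call each set $V(G_0)\times\{\pi\}$ a *block*. The graph $G$ is simple and has the same degree as $G_0$. It is connected because each block is connected and $g_1,g_2$ generate the group.

A list $\omega=(\omega_1,\dots,\omega_m)$ of labelings of $G_0$ defines

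$$
y^\omega(i,\pi)=\omega_{\pi(1)}(i),\qquad \widehat\omega(S)=\frac1m\sum_{l=1}^m\chi_S(\omega_l).
$$

Each entry of the list labels equally many blocks. Each $\rho\in\mathfrak S_m$ acts as the automorphism $(i,\pi)\mapsto(i,\rho\pi)$.

**Lemma 1 (Transfer of moments).** *For $T\subseteq V(G)$, the average $\mathbb E_\rho\,\chi_T(y^\omega\circ\rho)$ depends on $\omega$ only through the values $\widehat\omega(S)$ with $S$ contained in the projection of $T$ to $G_0$. In particular, two lists of length $m$ whose moments agree for $|S|\le r$ define labelings related by $\equiv_r$.*

*Proof.* Group the nodes $(i,\pi)\in T$ by the value $t=\pi(1)$. Let $S_t$ contain the nodes $i$ occurring an odd number of times in group $t$. Then

$$
\chi_T(y^\omega\circ\rho)=\prod_t\chi_{S_t}(\omega_{\rho(t)}).
$$

Averaging over $\rho$ gives a fixed multiple of the sum over assignments of distinct list indices to the groups. Apply inclusion–exclusion to the events that two indices coincide. The result is a fixed linear combination of products of sums $\sum_l\chi_S(\omega_l)$, where each $S$ is a symmetric difference of some of the $S_t$. This proves the first claim.

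An invariant statistic equals its average over $\rho$. Expanding it into multilinear monomials proves the second claim. □

Any two distributions of labelings with rational probabilities can be represented by lists of a common, arbitrarily large length.

### A.2 LOCAL DIRECTION

*Proof of Theorem 1.* **Step 1: degree of the derivative.** Equation (4) gives

$$
f_i(y)=W_i(y)\,y_i\sum_j(P^2-\kappa_iP)_{ij}y_j,\qquad W_i(y)=\varphi\!\left(\frac{\sum_{l\in\mathcal N[i]}y_l}{\sigma\sqrt D}\right).\tag{6}
$$

Each summand depends on at most $d+2$ labels and is unchanged by $y\mapsto-y$. Its multilinear expansion therefore contains only sets of even size at most $d+2$, hence of size at most $r_d$. The sum over $i$ is invariant under automorphisms. This proves (a).

**Step 2: a nonzero top coefficient.** Put $T_i=\mathcal N(i)$ for even $d$ and $T_i=\mathcal N[i]$ for odd $d$. Let $\theta$ be a centered Gaussian with variance $1/(\sigma^2D)$. Its characteristic function gives

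$$
W_i(y)=\varphi(0)\,\mathbb E\prod_{l\in\mathcal N[i]}(\cos\theta+\mathrm i\,y_l\sin\theta).
$$

Up to sign and the factor $\varphi(0)$, the coefficient of $\chi_{T_i}$ is $\mathbb E\sin^{d+1}\theta$ for odd $d$, and $\mathbb E[\sin^d\theta\cos\theta]$ for even $d$. The first is positive.

For the second, Jacobi's triple product shows that the density of $\theta$ modulo $2\pi$ is proportional to

$$
\prod_{l\ge1}\left(1+2\zeta^{2l-1}\cos\theta+\zeta^{4l-2}\right),\qquad \zeta=e^{-1/(2\sigma^2D)}.
$$

This density is even and strictly decreasing on $[0,\pi]$. Pairing $\theta$ with $\pi-\theta$ shows that the second expectation is also positive.

Consequently, for $j$ at distance two from $i$, the monomial indexed by

$$
S=(T_i\mathbin\triangle\{i\})\cup\{j\}\tag{7}
$$

has a nonzero coefficient in $f_i$. This set contains $\mathcal N(i)$ and has size $r_d$.

**Step 3: two distributions for $d\ge3$.** Work on the hypercube $Q_d$, write $J(y)=R_y'(0)$, and fix a set $S$ as in (7). Consider a node $l\ne i$.

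- If its distance from $i$ is odd, at least $d-1\ge2$ nodes of $\mathcal N(i)$ lie outside $\mathcal N[l]$.
- If its distance from $i$ is even, some node of $\mathcal N(i)$ is at distance at least three from $l$.

In either case, (6) shows that $\chi_S$ does not occur in $f_l$. Thus $\chi_S$ has a nonzero coefficient in $J$. The same observations, with $j\notin\mathcal N[i]$, show that no closed neighborhood contains $S$.

The hypercube is triangle-free, so $\kappa_i=\kappa=(3D-2)/D^2\in(2/D,1)$. The constant labeling has $b_i-\kappa a_i=1-\kappa>0$, and hence $J<0$. The parity of $\lfloor d/2\rfloor$ cube coordinates is an eigenvector of $P$ with eigenvalue $\lambda\in\{1/D,2/D\}$. It has $b_i-\kappa a_i=\lambda(\lambda-\kappa)<0$, and hence $J>0$.

Mix these labelings, their negatives, and the uniform distribution to obtain a distribution $\nu$ with full support, $\nu(y)=\nu(-y)$, and $\mathbb E_\nu J=0$. For a sufficiently small rational $\delta>0$, the functions

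$$
\nu_\pm(y)=\nu(y)\pm\delta\chi_S(y)
$$

are strictly positive probability distributions. They give $J$ expectations of opposite signs. Replace $\nu$ by a nearby rational distribution with $\nu(y)=\nu(-y)$, preserving positivity and these signs. Both $\nu_\pm$ are symmetric under negation because $|S|$ is even. All their multilinear moments agree except the one indexed by $S$.

**Step 4: one connected graph.** Take $M$ copies of $Q_d$ and redirect the copies of one edge cyclically, from each copy to the next. This gives a connected cover $G_0$. Lift lists representing $\nu_\pm$ to $G_0$. Lifting preserves $a_i$, $b_i$, and $\kappa_i$.

Now form the cover $G$ of Appendix A.1, taking $E_1,E_2$ to be two single edges outside a spanning tree of $G_0$. Its two labelings are balanced, since $\nu_\pm$ are symmetric.

A monomial evaluated on a lifted labeling reduces to a monomial on a subset of its projection. By Lemma 1, the averages of $\chi_T$ therefore agree for the two labelings whenever the projection of $T$ to $Q_d$ does not contain $S$. This holds for $|T|<r_d$, so the labelings are related by $\equiv_{r_d-1}$. In particular, their spectral energies agree.

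It also holds whenever $T$ lies in a closed neighborhood. The number of nodes with a prescribed initial margin is invariant and is a linear combination of such monomials. Hence the initial margin distributions agree.

Finally, $G$ is triangle-free. In each block, all but at most $4D$ nodes have closed neighborhoods avoiding the endpoints of $E_1\cup E_2$. At those nodes, $f_i$ has the same value as in $G_0$. Since $|f_i|\le2\varphi(0)$, the two derivatives converge to $\mathbb E_{\nu_\pm}J$ as $M\to\infty$. They have opposite signs for all large $M$.

**Step 5: cycles.** Let $\alpha$ and $\beta$ be the periodic sequences generated by

$$
\alpha:\ (+,+,-,-),\qquad \beta:\ (+,+,-,-,-,-).
$$

Consider the average over $t\in\mathbb Z_{12}$ of a product of at most three shifts of these sequences. We claim that it is unchanged when $\beta_t$ is replaced throughout by $\beta_{t+1}$.

This is immediate if only one sequence occurs. With an odd number of $\alpha$ factors, the shift $t\mapsto t+6$ shows that the average is zero. In the remaining case, two $\alpha$ factors multiply one $\beta$ factor. The product of the two $\alpha$ factors has period two, and $\beta$ has the same mean on even and odd indices. This proves the claim. In contrast,

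$$
\sum_{t\in\mathbb Z_{12}}\alpha_t\alpha_{t+1}\beta_t\beta_{t+1}=8,\tag{8}
$$

and the replacement changes this sum to $-8$.

Set $g_t=(\alpha_t,\alpha_{t+1},\beta_t,\beta_{t+1},+,+,+)$. For positive integers $K,j,l$, label a cycle by concatenating the twelve words

$$
(g_t,-g_t)^K\,(+)^j(-)^j\,(+,+,-,-)^l,\qquad t=0,\dots,11,
$$

where exponents denote repetition. Obtain the second labeling by shifting $\beta$. Both are balanced. Averaging monomials over rotations by whole words and applying the claim shows that they are related by $\equiv_3$. Initial margin counts on a cycle have order at most three, so the labelings are matched.

By (6) and Step 2, the degree-four part of $NR_y'(0)$ is a nonzero multiple of $\sum_i y_iy_{i+1}y_{i+2}y_{i+3}$, with coefficient depending only on $\sigma$. Only windows containing four variable entries contribute to the difference between the two labelings. By (8), their values of $NR_y'(0)$ differ in absolute value by $c_\sigma K$, where $c_\sigma>0$.

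Let $Q$ be the sum of these two values. Increasing $j$ or $l$ by one changes only a bounded number of local terms, so it changes $Q$ by at most a constant $C_\sigma$ independent of $K$. Here $\kappa_i=7/9$. Inside a constant stretch, $b_i-\kappa_ia_i=2/9$, so $Q\to-\infty$ as $j\to\infty$. Inside a stretch repeating $(+,+,-,-)$, it equals $-4/27$, so $Q\to+\infty$ as $l\to\infty$.

We can therefore choose $j,l$ with $|Q|\le C_\sigma$. For every $K>C_\sigma/c_\sigma$, the resulting derivatives have opposite signs. □

### A.3 REVERSAL CONSTRUCTION

*Proof of Theorems 2(a) and 3(a).* **Step 1: a regular graph with five node types.** Fix an even $k\ge2$ and put $Z=19k(10k-1)$. For $1\le j\le5$, let $V_j=V_j^+\sqcup V_j^-$, with $|V_3^\pm|=kZ$ and $|V_j^\pm|=Z$ otherwise. Add the following edges, with $s$ ranging over both signs.

1. Join $V_1^s$ to $V_2^{-s}$, and $V_5^s$ to $V_4^s$, by $k$-regular bipartite graphs.
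2. Join $V_2^s$ to $V_3^s$ by $Z$ disjoint stars, each with $k$ leaves in $V_3^s$. Join $V_4^s$ to $V_3^{-s}$ in the same way.
3. Partition $V_1$ into cliques of size $19k$, and $V_3$ into cliques of size $20k-2$. Each clique has equally many nodes of the two signs.
4. For $V_2,V_4,V_5$, respectively, let $(p,p')$ be $(19k/2,17k/2)$, $(17k/2,19k/2)$, and $(19k/2,19k/2)$. Index the type by $\{\pm\}\times\{0,1\}\times\mathbb Z_{Z/2}$, with the first coordinate giving the sign. Join $(s,0,z)$ to $(s,1,z+t)$ for $0\le t\le p-2$, and to $(-s,1,z+t)$ for $0\le t\le p'-1$.

Each graph in item 4 is connected and bipartite. Within it, a closed neighborhood has $p$ nodes of its center's sign and $p'$ of the opposite sign. The whole graph has closed neighborhoods of size $20k$. It is connected even without the edges inside $V_3$.

For an even $n$, replace each node by a clique of size $n$, called a *twin class*, and each edge by a complete bipartite graph. Call the result $G_0$, retaining the names of the types. It has $D=20kn$. Let $P_0$ be its propagation matrix.

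For $v\in\mathbb R^5$, let $[v]$ take the value $sv_j$ on $V_j^s$. Counting neighbors gives

$$
P_0[v]=q[Mv],\qquad q=\frac1{20},\qquad
M=\begin{pmatrix}0&-1&0&0&0\\-1&1&1&0&0\\0&1/k&0&-1/k&0\\0&0&-1&-1&1\\0&0&0&1&0\end{pmatrix}.
$$

Thus $u=[1,0,1,0,1]$ and $w=[0,1,0,1,0]$ satisfy

$$
P_0u=0,\qquad P_0w=q[-1,1,0,-1,1],\qquad P_0^2w=q^2[-1,2,2/k,2,-1].\tag{9}
$$

**Step 2: matched labelings.** Let $\beta$ have a distribution with rational probabilities on $[-1,1]\cap(2/n)\mathbb Z$. Let $\xi$ be an independent uniform sign. Independently on each twin class in $V_2\cup V_4$, choose $\widetilde w$ uniformly among the sign vectors whose mean is the value of $\xi\beta w$ on that class. Set $\widetilde w=0$ elsewhere, and define

$$
\omega^{\rm A}=\widetilde w+\xi u,\qquad \omega^{\rm B}=\widetilde w-\xi u.
$$

Both labelings are balanced. Since $P_0$ depends only on the means over twin classes,

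$$
P_0\omega^{\rm A}=P_0\omega^{\rm B}=\xi\beta P_0w.\tag{10}
$$

Represent their joint distribution by an arbitrarily long list of pairs.

In one of the original cliques of $V_3$, choose four disjoint pairs of oppositely signed nodes. Let $I_1,I_1',I_2,I_2'$ be the corresponding unions of twin classes. Form the cover of Appendix A.1 with $E_l=I_l\times I_l'$, obtaining labelings $y^{\rm A},y^{\rm B}$ of $G$.

The labels on each of these four sets sum to zero in every block. Redirecting the edges therefore leaves $Py$ equal to (10) in each block. This vector vanishes on $V_3$, so redirecting also leaves $P^2y$ equal to $\xi\beta P_0^2w$.

Write $y^{\rm A}=w^*+u^*$ and $y^{\rm B}=w^*-u^*$. The vectors $u^*,w^*$ have disjoint supports, and $Pu^*=0$. Every $\Pi_\mu u^*$ is therefore either $u^*$ or zero, which gives

$$
p_{y^{\rm A}}(\mu)-p_{y^{\rm B}}(\mu)=4\langle\Pi_\mu u^*,w^*\rangle=0.
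$$

The values $a_i$ agree between the tasks on $V_2\cup V_4$ and vanish on $V_3$. On the equally large types $V_1,V_5$, they are $-q\beta,q\beta$ in task A and $q\beta,-q\beta$ in task B. Since $\gamma_i(0)=\sqrt D\,a_i/\sigma$, the labelings are matched. They differ on a fraction $(k+2)/(k+4)$ of the nodes.

**Step 3: risk bounds.** Type $V_3$ contains a fraction $k/(k+4)$ of the nodes. There, (9) gives $a_i=0$ and $b_i=\pm\beta/(200k)$, with the plus sign in task A. Suppose that $\beta$ equals some $\beta_0>0$ with probability at least $1-\delta$. Equations (1) and (5) give all four inequalities in (2), provided that

$$
\frac4k+\delta+\Phi\!\left(-\frac{\tau_0\beta_0\sqrt D}{600k\sigma}\right)\le\epsilon.\tag{11}
$$

Since $\Phi(-z)\le\frac12e^{-z^2/2}$ for $z\ge0$, the last term is at most $\epsilon/2$ when

$$
D\ge2\left(\frac{600k\sigma}{\tau_0\beta_0}\right)^2\log(1/\epsilon).\tag{12}
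$$

For Theorem 2(a), take $\beta=\beta_0=1$. Let $k$ be the least even integer at least $8/\epsilon$, and $n$ the least positive even integer satisfying (12). Then (11) holds and $D\le C(\epsilon^{-1}+\Lambda)$.

**Step 4: opposite derivatives at every noise level.** Continue with $\beta=1$. A node of $V_1$ lies in a clique of size $19kn$, so $\kappa_i\ge(19/20)^2>0.9$.

Before the blow-up, each node of $V_2,V_4,V_5$ has at least $18k-1$ pairwise nonadjacent neighbors in its own type. On these types,

$$
0\le\kappa_i\le1-\frac{(18k-1)(18k-2)}{(20k)^2}\le1-\left(\frac{17}{20}\right)^2<0.3.
$$

The cover leaves the edges inside these four types unchanged, so both bounds hold in $G$. Let $\bar\kappa_j$ be the average of $\kappa_i$ over type $V_j$.

Outside $V_3$, all nodes have the same positive weight $\varphi(q\sqrt D/\sigma)$ in (4). Adding the averages of $b_i-\kappa_ia_i$ over these four equally large types gives

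$$
\begin{aligned}
\text{task A:}\quad&2q^2+q(\bar\kappa_1-\bar\kappa_2+\bar\kappa_4-\bar\kappa_5)>q(0.9-0.6)>0,\\
\text{task B:}\quad&6q^2+q(-\bar\kappa_1-\bar\kappa_2+\bar\kappa_4+\bar\kappa_5)<q(0.3-0.9+0.6)=0.
\end{aligned}
$$

On $V_3$, the values are $\pm2q^2/k$, with the same respective signs. Hence $R_{\rm A}'(0)<0<R_{\rm B}'(0)$ at every noise level. This completes Theorem 2(a).

**Step 5: canceling odd moments.** For Theorem 3(a), put $\beta_0=1/(kr)$, $h=\lceil r/2\rceil$, and $t_j=(2j-1)/r$ for $1\le j\le h$. All these points lie in $(0,1]$.

If $p$ is an odd polynomial of degree at most $r$, then $p(t)/t$ is a polynomial in $t^2$ of degree at most $h-1$. Lagrange interpolation gives

$$
p(\beta_0)=\sum_{j=1}^h c_jp(t_j),\qquad c_j=\frac{\beta_0}{t_j}\prod_{\substack{l\le h\\l\ne j}}\frac{\beta_0^2-t_l^2}{t_j^2-t_l^2}\in\mathbb Q.\tag{13}
$$

Differentiating $\cos(\pi z/2)=\prod_{l\ge1}(1-z^2/(2l-1)^2)$ at $z=2j-1$ yields

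$$
\prod_{\substack{l\ge1\\l\ne j}}\left|1-\frac{(2j-1)^2}{(2l-1)^2}\right|=\frac{\pi(2j-1)}4.
$$

The factors with $l>h$ are less than one, and $|\beta_0^2-t_l^2|\le t_l^2$. Therefore

$$
|c_j|\le\frac4{\pi k(2j-1)^2},\qquad \sum_j|c_j|\le\frac\pi{2k}<\frac2k.
$$

Give $\beta_0$ weight one and each point $-\operatorname{sign}(c_j)t_j$ weight $|c_j|$. Normalize these weights to obtain the law of $\beta$. Its probabilities are rational, and $\Pr(\beta\ne\beta_0)<2/k$. By (13), its odd moments through order $r$ vanish. Thus $\beta$ and $-\beta$ have equal moments through order $r$. The support is admissible in Step 2 whenever $2kr$ divides $n$.

**Step 6: matching all statistics.** For a uniform sign vector of length $n$ with $l$ positive entries, the probability that $j$ specified entries are positive is

$$
\frac{l(l-1)\cdots(l-j+1)}{n(n-1)\cdots(n-j+1)}.
$$

A monomial of degree $j$ consequently has expectation polynomial in the vector's mean, of degree at most $j$. This is Minsky–Papert symmetrization.

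For $S\subseteq V(G_0)$ with $|S|\le r$, put $j=|S\cap\operatorname{supp}u|$. Independence across twin classes gives a polynomial $Q_S$ of degree at most $r$ such that

$$
\mathbb E\chi_S(\omega^{\rm A})=\mathbb E[\xi^jQ_S(\xi\beta)],\qquad
\mathbb E\chi_S(\omega^{\rm B})=\mathbb E[(-\xi)^jQ_S(\xi\beta)]=\mathbb E[\xi^jQ_S(-\xi\beta)].
$$

These expectations agree by Step 5. Lemma 1 now gives $y^{\rm A}\equiv_r y^{\rm B}$.

Let $k$ be the least even integer at least $12/\epsilon$, and $n$ the least positive multiple of $2kr$ satisfying (12). Then (11) holds with $\delta=2/k$, and

$$
D\le40k^2r+2\left(\frac{600k^2r\sigma}{\tau_0}\right)^2\log(1/\epsilon)\le C\epsilon^{-2}(r+r^2\Lambda).\qquad\square
$$

### A.4 DEGREE LOWER BOUNDS

*Proof of Theorems 2(b) and 3(b).* **Step 1: reversal forces a margin slope.** Put $t_i=(b_i-a_i)/2\in[-1,1]$, so that the numerator in (1) is $a_i+2\tau t_i$. Define $z>0$ by $\Phi(-z)=4\epsilon$, and set

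$$
\delta=\frac{\sigma z}{4\tau_0\sqrt D}.
$$

In task A, Markov's inequality and (2) show that each of the events $\gamma_i(\tau_0)\le0$ and $\gamma_i(-\tau_0)\ge0$ holds on at most a $2\epsilon$ fraction of the nodes. The event $\gamma_i(-\tau_0)>-z$ holds on at most a quarter.

The numerators at $\tau_0$ and $-\tau_0$ differ by $4\tau_0t_i$. Hence $t_i>0$ outside a fraction $4\epsilon$. By (5) at $-\tau_0$, also $t_i\ge\delta$ on a fraction at least $3/4-2\epsilon\ge1/2$. In task B, the same conclusions hold for $-t_i$.

**Step 2: a polynomial test.** For an odd positive integer $h$, let $T_h$ be the Chebyshev polynomial of the first kind, and define

$$
p(t)=\frac1h\int_0^t\left(\frac{T_h(v)}v\right)^2dv.
$$

This polynomial is odd and increasing, with degree $2h-1$. From $|T_h(v)|=|\sin(h\arcsin v)|$, we have $|T_h(v)|\le\min\{1,h|v|\}$ on $[-1,1]$ and $|T_h(v)|\ge2hv/\pi$ on $[0,1/h]$. Integration gives

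$$
|p(t)|\le2\quad(|t|\le1),\qquad p(t)\ge\frac4{\pi^2}\min\{ht,1\}\quad(0\le t\le1).
$$

Let $F(y)=N^{-1}\sum_ip(t_i)$. Each $t_i$ is $y_i$ times a linear form, and $y_i^2=1$. Thus $F$ is a statistic of order $2h$.

For Theorem 2(b), choose $h=1$. Then $F(y)=y^\top(P^2-P)y/(2N)$ is determined by the spectral energies. For Theorem 3(b), choose the largest odd $h$ with $2h\le r$, which satisfies $h\ge r/6$. In either case, $F(y^{\rm A})=F(y^{\rm B})$.

By Step 1, both $F(y^{\rm A})$ and $-F(y^{\rm B})$ are at least

$$
\frac2{\pi^2}\min\{h\delta,1\}-8\epsilon.
$$

This quantity must be nonpositive. Since $4\pi^2\epsilon<40\epsilon\le1$, we obtain $h\delta<40\epsilon$, or

$$
\sqrt D>\frac{h\sigma z}{160\tau_0\epsilon}.
$$

The Gaussian tail estimate $z^2\ge c\log(1/\epsilon)$, valid for $\epsilon\le1/40$, proves both bounds. □

### A.5 RISK APPROXIMATION

*Proof of Theorem 3(c).* Equations (1) and (5) give $|\gamma_i(\tau)|\le K$, where $K=3\sqrt D/(\sigma\min\{1,1-\tau\})$. Note that $\Omega=r/(2eK)$. In the Fourier inversion formula

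$$
\Phi(-t)=\frac12-\frac1\pi\int_0^\infty e^{-v^2/2}\frac{\sin(vt)}v\,dv,
$$

truncate the integral at $\Omega$ and replace the sine by its Taylor polynomial through degree $r-1$. This defines a polynomial $p$ of degree at most $r-1$. For $|t|\le K$,

$$
|\Phi(-t)-p(t)|\le\int_0^\Omega\frac{(vK)^r}{r!\,v}\,dv+\int_\Omega^\infty\frac{e^{-v^2/2}}v\,dv\le2^{-r}+\Omega^{-2}e^{-\Omega^2/2},
$$

where we used $r!\ge(r/e)^r$.

Set $F_\tau(y)=N^{-1}\sum_ip(\gamma_i(\tau))$. Each $\gamma_i(\tau)$ is $y_i$ times a linear form, so $F_\tau$ has degree at most $r$ on $\{\pm1\}^N$. It is invariant under automorphisms, and averaging the last inequality proves (3). □

### A.6 FILTER SELECTION

*Proof of Corollary 1.* Random guessing and $h\equiv1$ give the upper bounds. For the lower bounds, use the pair constructed for Theorem 3(a), with $\tau_0=1/2$ and $\epsilon\le\min\{\eta,1/40\}$. Both tasks belong to $\mathcal T_\eta$ and have the same summary.

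**Aggregated features.** Since $Py^{\rm A}=Py^{\rm B}$, the observation $Px$ has the same law in both tasks. So does the output of any classifier in part (a). The labels differ on a fraction at least $1-\epsilon$, so the two errors sum to at least $1-\epsilon$. Letting $\epsilon\to0$ proves (a).

**Arbitrary spectral filters.** Fix $h$ and a node $i$ where the labels differ. With the notation of Appendix A.3, $h(P)u^*=h(0)u^*$. The mean margins in the two tasks are therefore $h(0)\pm m_i$, where $m_i=u_i^*(h(P)w^*)_i$.

Their common standard deviation is $s_i=\sigma\|h(P)e_i\|_2$. Every vector supported on one twin class and summing to zero lies in $\ker P$. Projecting onto these vectors gives

$$
s_i\ge\sigma|h(0)|\sqrt{1-1/n}.
$$

If $s_i>0$, the error at node $i$, averaged over the two tasks, is

$$
\frac12-\frac12\left[\Phi\!\left(\frac{m_i+h(0)}{s_i}\right)-\Phi\!\left(\frac{m_i-h(0)}{s_i}\right)\right]
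\ge\Phi\!\left(-\frac{|h(0)|}{s_i}\right)
\ge\Phi\!\left(-\frac1{\sigma\sqrt{1-1/n}}\right).
$$

The first inequality holds because an interval of fixed length has the greatest Gaussian mass when centered at zero. If $s_i=0$, both scores vanish and the average error is $1/2$ under any tie-breaking rule.

A selection rule draws $h$ from the same distribution in both tasks. Its worst-case error is consequently at least

$$
(1-\epsilon)\,\Phi\!\left(-\frac1{\sigma\sqrt{1-1/n}}\right).
$$

As $\epsilon\to0$, we have $n\ge2kr\to\infty$, which proves (b). □
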